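\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}

\newcommand{\EE}{\mathrm{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\title{The Price of Absolute Values: Sharp Limits of Regularizers\\
for Sparse Regression with Uncorrelated Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Independently Interpretable Lasso (IILasso) is intended for problems in which the active variables are uncorrelated with one another, while inactive variables may be strongly correlated with them. Like most sparse regularizers, it sees the coefficients only through their absolute values. We determine the best prediction guarantee that any regularizer with this property can give for its local minimizers. The regularizer may depend on the design arbitrarily, and need not be separable, convex or monotone. Suppose that the Gram matrix of the active variables is within $\eta$ of the identity. With $n$ samples, $n-1$ variables, and fixed signal size, noise level and sparsity $s\ge3$, the optimal worst-case error is of order
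\[
(\log n/n)^{2/3}+(\eta\log n/n)^{1/2}.
\]
A convex latent group norm attains this rate on every design. Thus orthogonality of the active variables improves the exponent from $1/2$ to exactly $2/3$, and any fixed amount of correlation among them removes the improvement. IILasso itself does not obtain it: on a design with orthogonal active variables, all its global minimizers have the slow rate, whatever the similarity function and the tuning.
\end{abstract}

\section{Introduction}

Correlated features are a basic obstacle for sparse regularization. With $n$ samples, $p$ variables and $s$ active ones, best subset selection has prediction error $O(s\log p/n)$ on every design \cite{RWY}. Lasso \cite{Tib} attains this fast rate under a restricted eigenvalue condition \cite{BRT}. Without such a condition, its error can be of the slow order $n^{-1/2}$ \cite{FS,DHL}.

A natural response is to build the correlations into the penalty. Takada, Suzuki and Fujisawa \cite{TSF} proposed IILasso, which adds to the $\ell_1$ norm a term $|\beta|^\top R|\beta|$ with a similarity matrix $R$. Their analysis identifies a favorable situation: the active variables are uncorrelated with one another, and the strong correlations involve inactive variables. They stress that the penalty should act on $|\beta|$ rather than on $\beta$. Since their objective can be non-convex, they also study its local minimizers.

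However, their error bounds still contain eigenvalue constants of the design. This leaves a question. If we know only that the active variables are (nearly) uncorrelated, how much can a correlation-aware penalty on $|\beta|$ gain? The lower bound of Zhang, Wainwright and Jordan \cite{ZWJ} does not answer it. That bound requires a separable penalty, and its active variables are almost collinear.

In this paper we answer the question for the class of all penalties that are functions of $|\beta|$. Let $\sigma$ be the noise level, let $\|\beta^*\|_2\le B$, let the active Gram matrix be within $\eta$ of the identity, and put
\begin{equation}\label{eq:rate}
\tau=\sigma\sqrt{\frac{s\log p}{n}},\qquad
\Gamma_\eta=\max\bigl\{(B\tau^2)^{2/3},\ \sqrt\eta\,B\tau\bigr\}.
\end{equation}
The fast rate is $\tau^2$ and the slow rate is $B\tau$. Our contributions are as follows, with the lower bounds holding in the parameter range of Assumption~\ref{ass:range}.
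\begin{itemize}
\item IILasso has worst-case error of order $B\tau$ even when $\eta=0$. This holds for global minimizers, with the similarity function and the tuning chosen by an oracle.
\item A convex function of $|\beta|$ has error $O(\Gamma_\eta)$ on every design.
\item No function of $|\beta|$ guarantees a smaller order than $\Gamma_\eta$ for all its local minimizers, provided $s\ge3$ or $\eta=0$. The two bounds agree up to universal constants, including the dependence on $s$ and the logarithms.
\end{itemize}

Section 2 formulates the problem and compares it with earlier work. Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

\medskip
{\bf Notations}.
We write $[k]=\{1,\dots,k\}$. For a vector $v$, $|v|$ is its entrywise absolute value and $\|v\|$ is its Euclidean norm. The columns of $X$ are $X_j$, and $X_T$ consists of those with $j\in T$. The letters $c,C$ denote positive universal constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

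\section{Problem Formulation}

\subsection{Absolute Penalties and Uncorrelated Models}

We observe $y=X\beta^*+\epsilon$ with $\epsilon\sim N(0,\sigma^2I_n)$. The design $X\in\Real^{n\times p}$ is fixed and standardized, meaning that its columns have sum zero and norm $\sqrt n$. For $0\le\eta\le1/4$, define
\begin{align*}
\mathcal G_\eta&=\bigl\{T\subset[p]:\ 1\le|T|\le s,\ \|X_T^\top X_T/n-I\|_{\rm op}\le\eta\bigr\},\\
\Theta_\eta&=\bigl\{\beta:\ \|\beta\|\le B,\ \supp(\beta)\subset T\text{ for some }T\in\mathcal G_\eta\bigr\}.
\end{align*}
The condition $\beta^*\in\Theta_\eta$ puts no restriction on the inactive variables.

\begin{Definition}
An \emph{absolute penalty} is a lower semicontinuous function $\rho:\Real^p\to[0,\infty)$ such that $\rho(\beta)=\rho(|\beta|)$ for all $\beta$. Its error is the random variable
\[
\Err_\rho(\beta^*)=\sup\Bigl\{\tfrac1n\|X(\tilde\beta-\beta^*)\|^2:\
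\tilde\beta\text{ is a local minimizer of }\tfrac1{2n}\|y-X\beta\|^2+\rho(\beta)\Bigr\}.
\]
\end{Definition}

The penalty includes its tuning parameters. It may depend on $X,\sigma,s,\eta$ and $B$ in any way, but not on $y$. For convex $\rho$, $\Err_\rho$ is the usual prediction error. For non-convex $\rho$, we take the worst local minimizer as in \cite{ZWJ}. Some such convention is necessary, because the $\ell_0$ penalty is absolute and its global minimizer has the fast rate.

IILasso uses the absolute penalty
\begin{equation}\label{eq:iilasso}
\rho(\beta)=\lambda\Bigl(\|\beta\|_1+\frac\alpha2|\beta|^\top R|\beta|\Bigr),
\qquad R_{jk}=f\bigl(|X_j^\top X_k|/n\bigr)\ \ (j\ne k),\qquad R_{jj}=r_0,
\end{equation}
where $\lambda,\alpha,r_0$ and the function $f$ are nonnegative. The choices discussed in \cite{TSF} are $f(r)=r^2$, $r$ and $r/(1-r)$. Other absolute penalties are \eqref{eq:iilasso} with an arbitrary nonnegative matrix $R$, Elastic Net, SCAD, MCP, SLOPE, group norms, Exclusive Group Lasso \cite{Kong}, and Trace Lasso \cite{Grave}. Uncorrelated Lasso \cite{Chen}, which uses $\beta^\top R\beta$, is not absolute.

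Our optimal penalty is a multiple of the latent group norm \cite{OJV} whose groups are the nearly uncorrelated sets:
\begin{equation}\label{eq:omega}
\Omega_\eta(\beta)=\min\Bigl\{\sum_{T\in\mathcal G_\eta}\|v^T\|:\
\sum_{T\in\mathcal G_\eta}v^T=\beta,\ \supp(v^T)\subset T\Bigr\}.
\end{equation}
This is an absolute norm. IILasso makes it more expensive to use correlated variables together, whereas $\Omega_\eta$ makes it cheaper to use uncorrelated variables together.

\subsection{Why Absolute Values Have a Price}

The following heuristic explains the exponent $2/3$. Normalize the columns to unit length. Take one variable $e$ and many orthogonal pairs of variables. In each pair, a combination with weights about $(\phi,1)$ equals $e$ plus a perturbation of size $\theta$ that is specific to the pair.

Suppose that the signal is $B$ times one of these combinations. To achieve error below $B^2\theta^2$, the fit must be able to move from $e$ to the pair. The loss decreases along this path with slope about $B\theta^2$, so the penalty cannot increase faster than that.

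An absolute penalty charges the same amount for the path with weights $(-\phi,1)$. On this second path the fit moves at speed about $\phi$ in a new direction, and it can gain from the noise at slope $\tau\phi$. Shrinking the fit by $\lambda$ along $e$ discourages the second path, but only at slope $\lambda\phi^2$. To avoid overfitting we therefore need $B\theta^2\gtrsim\tau\phi$ or $\lambda\gtrsim\tau/\phi$. The resulting error is about $\min\{B\tau\phi,\tau^2/\phi^2\}$, whose maximum over $\phi$ is $(B\tau^2)^{2/3}$.

If correlations of size $\eta$ are allowed, two coefficient vectors with the same absolute values can have fits that differ by about $\eta B$ along $e$. This limits the shrinkage that an absolute penalty can sustain, and leads to the choice $\phi\asymp\sqrt\eta$.

\subsection{Related Work}

Earlier lower bounds on worst-case designs fall into two groups. The first concerns Lasso. Foygel and Srebro \cite{FS} and Dalalyan, Hebiri and Lederer \cite{DHL} gave designs on which it is slow for a $2$-sparse signal under every tuning. Our example for IILasso uses the three-variable configuration of \cite{FS}. What we add there is a comparison that works for every similarity function.

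The second group concerns classes of penalties, and the closest work is \cite{ZWJ}. It gives a design on which every separable penalty with symmetric nondecreasing components has a local minimizer with error of order $n^{-1/2}$. We borrow from it the criterion of the worst local minimizer and the idea of forcing a choice between missing the signal and fitting noise in many blocks. Its proof separates the objective into blocks, which is impossible for \eqref{eq:iilasso}. Our lower bound drops separability and monotonicity, holds with a nearly orthogonal active set, and has the sharp logarithm. In two respects \cite{ZWJ} is more general: it allows the multiplier $\lambda$ to depend on the data, and it covers a wider range of signal sizes.

Bellec \cite{Bellec} bounds the error of any seminorm penalty from below by two functionals of that penalty. Kelner, Koehler, Meka and Rohatgi \cite{KKMR} prove lower bounds for preconditioned Lasso. Celentano and Montanari \cite{CM} and Tan, Yang and Rush \cite{TYR} study limits of convex penalties on random designs. These works do not identify the optimal rate over $\Theta_\eta$.

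On the positive side, Buhai \cite{Buhai} obtains the fast rate when the active columns are randomly rotated relative to the others. This excludes the correlations between active and inactive variables that motivate IILasso. The norm \eqref{eq:omega} is an instance of the construction in \cite{OJV}. Our analysis of it uses an observation from \cite{DHL}: a variable close to the span of the active variables contributes little additional noise.

\section{Theoretical Results}

We first treat IILasso, then the norm \eqref{eq:omega}, and finally all absolute penalties. The lower bounds use the following range of parameters.

\begin{Assumption}\label{ass:range}
For a sufficiently large universal constant $C_0$,
\[
n\ge C_0,\qquad p=n-1,\qquad 2\le s\le n^{1/6},\qquad B\ge C_0\tau,\qquad
\Gamma_\eta\le\frac{\sigma^2\log p}{\sqrt{sn}}.
\]
\end{Assumption}

For fixed $s\ge2$, $B$ and $\sigma$, these inequalities hold for all $\eta\in[0,1/4]$ once $n$ is large. For $\eta=0$ and $B=\sigma$, they allow $s$ to grow as $n^{1/7}$.

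\subsection{Slow Rate of IILasso}

\begin{Theorem}\label{th:iilasso}
Suppose that Assumption~\ref{ass:range} holds with $\eta=0$. There are a standardized design and a vector $\beta^*\in\Theta_0$ such that, with probability at least $0.99$, the following holds simultaneously for all $\lambda,\alpha,r_0$ and $f$ in \eqref{eq:iilasso}. Every global minimizer $\hat\beta$ of the IILasso objective satisfies
\[
\tfrac1n\|X(\hat\beta-\beta^*)\|^2\ge cB\tau.
\]
\end{Theorem}

See Appendix~\ref{app:iilasso} for the proof. With high probability, Lasso has error at most $C\sigma\|\beta^*\|_1\sqrt{\log p/n}\le CB\tau$ on every design \cite[Proposition 2]{ZWJ}. Hence Theorem~\ref{th:iilasso} is sharp, and the quadratic term gains at most a constant factor in the worst case. In particular, uncorrelated active variables cannot replace the generalized restricted eigenvalue condition of \cite{TSF}.

\subsection{A Faster Rate on Every Design}

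\begin{Theorem}\label{th:upper}
Let $X$ be any standardized design with $p\ge3$, and let $1\le s\le p$, $B\ge\tau$ and $0\le\eta\le1/4$. Put $\rho=\lambda\Omega_\eta$ with
\[
\lambda=\frac{32\,\tau}{\max\{(\tau/B)^{1/3},\sqrt\eta\}}.
\]
With probability at least $1-p^{-s}$, we have $\Err_\rho(\beta^*)\le C\,\Gamma_\eta$ for all $\beta^*\in\Theta_\eta$.
\end{Theorem}

See Appendix~\ref{app:upper} for the proof. The estimator solves a second-order cone program with at most $p^s$ groups, which has polynomial size for fixed $s$. For $\eta=0$ and fixed $s,B,\sigma$, the multiplier is of order $(\log p/n)^{1/3}$, much larger than the usual $(\log p/n)^{1/2}$.

\subsection{Lower Bound for All Absolute Penalties}

Our main result shows that no absolute penalty improves on Theorem~\ref{th:upper}.

\begin{Theorem}\label{th:lower}
Suppose that Assumption~\ref{ass:range} holds.
\begin{enumerate}
\item[(a)] There is a standardized design of full column rank such that, for every absolute penalty $\rho$, some $\beta^*\in\Theta_\eta$ satisfies
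\[
P\Bigl(\Err_\rho(\beta^*)\ge c\max\{(B\tau^2)^{2/3},\ \eta B\tau\}\Bigr)\ge 6^{-s}/100.
\]
\item[(b)] If $s\ge3$, there is a standardized design of full column rank such that, for every absolute penalty $\rho$, some $\beta^*\in\Theta_\eta$ satisfies
\[
P\bigl(\Err_\rho(\beta^*)\ge c\,\Gamma_\eta\bigr)\ge p^{-s/2}.
\]
\end{enumerate}
\end{Theorem}

See Appendix~\ref{app:lower} for the proof. The design is chosen before the penalty, so the penalty may use it in any way.

Both probabilities exceed the failure probability $p^{-s}$ of Theorem~\ref{th:upper}. For $s\ge3$, the best error that an absolute penalty can guarantee with confidence $1-p^{-s}$ is therefore of order exactly $\Gamma_\eta$. The rate changes form at $\eta=(\tau/B)^{2/3}$.

Part (a) holds with constant probability when $s$ is fixed. It is already sharp for $\eta\le(\tau/B)^{2/3}$. It also shows that two active variables whose correlation is a small fixed constant suffice to force the slow rate on every absolute penalty.

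For convex penalties, the bad event has probability close to one.

\begin{Corollary}\label{cor:convex}
If $\rho$ is also convex, both parts of Theorem~\ref{th:lower} hold with probability at least $1-p^{-s}$, after decreasing $c$.
\end{Corollary}

See Appendix~\ref{app:convex} for the proof.

\section{Conclusion}

We determined how much a penalty on $|\beta|$ can gain in the worst case from uncorrelated active variables. IILasso stays at the slow rate $B\tau$. The best absolute penalty attains the order $(B\tau^2)^{2/3}+\sqrt\eta\,B\tau$, and it can be taken to be convex. No absolute penalty attains the fast rate $\tau^2$ at all its local minimizers, even with exactly orthogonal active variables.

Theorem~\ref{th:lower} does not cover penalties selected from the responses, and in the non-convex case it does not say which local minimizer a given algorithm finds. We also do not know whether part (b) holds with constant probability for all non-convex penalties.

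\begin{thebibliography}{99}
\small
\bibitem{Bellec} P.~C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.
\bibitem{BT} P.~C. Bellec and A.~B. Tsybakov. Bounds on the prediction error of penalized least squares estimators with convex penalty. In \emph{Modern Problems of Stochastic Analysis and Statistics}. Springer, 2017.
\bibitem{BRT} P.~J. Bickel, Y.~Ritov and A.~B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics}, 37, 2009.
\bibitem{Buhai} R.-D. Buhai. Lasso and partially-rotated designs. arXiv:2505.11093, 2025.
\bibitem{CM} M.~Celentano and A.~Montanari. Fundamental barriers to high-dimensional regression with convex penalties. \emph{Annals of Statistics}, 50, 2022.
\bibitem{Chen} S.~Chen, C.~Ding, B.~Luo and Y.~Xie. Uncorrelated Lasso. In \emph{AAAI}, 2013.
\bibitem{DHL} A.~S. Dalalyan, M.~Hebiri and J.~Lederer. On the prediction performance of the Lasso. \emph{Bernoulli}, 23, 2017.
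\bibitem{FS} R.~Foygel and N.~Srebro. Fast-rate and optimistic-rate error bounds for L1-regularized regression. arXiv:1108.0373, 2011.
\bibitem{Grave} E.~Grave, G.~Obozinski and F.~Bach. Trace Lasso: a trace norm regularization for correlated designs. In \emph{NIPS}, 2011.
\bibitem{KKMR} J.~Kelner, F.~Koehler, R.~Meka and D.~Rohatgi. On the power of preconditioning in sparse linear regression. In \emph{FOCS}, 2021.
\bibitem{Kong} D.~Kong, R.~Fujimaki, J.~Liu, F.~Nie and C.~Ding. Exclusive feature learning on arbitrary structures via $\ell_{1,2}$-norm. In \emph{NIPS}, 2014.
\bibitem{OJV} G.~Obozinski, L.~Jacob and J.-P. Vert. Group Lasso with overlaps: the latent group Lasso approach. arXiv:1110.0413, 2011.
\bibitem{RWY} G.~Raskutti, M.~J. Wainwright and B.~Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Transactions on Information Theory}, 57, 2011.
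\bibitem{TSF} M.~Takada, T.~Suzuki and H.~Fujisawa. Independently Interpretable Lasso: a new regularizer for sparse regression with uncorrelated variables. In \emph{AISTATS}, 2018. arXiv:1711.01796.
\bibitem{TYR} B.~Tan, A.~Yang and C.~Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432, 2026.
\bibitem{Tib} R.~Tibshirani. Regression shrinkage and selection via the lasso. \emph{Journal of the Royal Statistical Society B}, 58, 1996.
\bibitem{ZWJ} Y.~Zhang, M.~J. Wainwright and M.~I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electronic Journal of Statistics}, 11, 2017. arXiv:1503.03188.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\numberwithin{Theorem}{section}

\section{Proof of Theorem \ref{th:iilasso}}\label{app:iilasso}

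Here and in Appendices \ref{app:lower} and \ref{app:convex} we rescale. Put $Z=X/\sqrt n$ and $b=\sqrt n\beta/\sigma$, divide $y$ by $\sigma$, and multiply the objective by $n/\sigma^2$. We obtain
\[
F_y(b)=\tfrac12\|y-Zb\|^2+\rho(b),\qquad y=Zb^*+\xi,\qquad \xi\sim N(0,I_n),
\]
where the rescaled penalty is again called $\rho$. The columns of $Z$ are unit vectors, the constraint on the signal is $\|b^*\|\le\sqrt nB/\sigma$, and the prediction error is $(\sigma^2/n)\|Z(b-b^*)\|^2$. We build our designs from an orthonormal basis of the $p$-dimensional space of vectors with sum zero, so they are standardized. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly under Assumption~\ref{ass:range}.

\begin{proof}[Proof of Theorem \ref{th:iilasso}]
Set
\[
k=\lfloor s/2\rfloor,\quad A=\frac{\sqrt nB}{\sigma\sqrt{2k}},\quad h=\frac{\sqrt{\log p}}2,\quad
M=\frac{hA}{40},\quad \theta=\frac{\sqrt M}{A},\quad D^2=10^{-5}kM.
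\]
Then $h\le A$, $\theta<1$ and $\sigma^2D^2/n\asymp B\tau$. For each $l\in[k]$, take basis vectors $v_l,v_l',u_l$ and form a block of three columns
\[
v_l,\qquad v_l',\qquad w_l=\sqrt{1-\theta^2}\,\frac{v_l+v_l'}{\sqrt2}+\theta u_l.
\]
The other $p-3k$ basis vectors are the remaining columns, which we call idle. Let $b^*$ equal $A$ on every $v_l$ and $v_l'$, and zero elsewhere.

With probability $1-o(1)$, two events hold. First, the projection of $\xi$ on the span of the blocks has norm at most $D$, by Markov's inequality and $M\to\infty$. Second, at least $p^{4/5}$ idle columns satisfy $|\ip{Z_j}{\xi}|\ge h$, since these events are independent and each has probability $p^{-1/8+o(1)}$. Fix such a noise vector.

The rescaled penalty is $\lambda'\|b\|_1+\frac12|b|^\top Q|b|$ with $\lambda'\ge0$. The matrix $Q$ has at most three values, all nonnegative: $q_d$ on the diagonal, $q_1$ for the pairs $(v_l,w_l)$ and $(v_l',w_l)$, and $q_0$ for all other pairs. Suppose that a global minimizer $b$ has $\|\Delta\|\le D$, where $\Delta=Z(b-b^*)$.

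By averaging, there is a block on whose span the projections of $\Delta$ and $\xi$ both have norm at most $\sqrt M/200$. Let $b_1,b_2,b_3$ be the coefficients of its columns $v_l,v_l',w_l$. Reading off the coordinates of $\Delta$ gives
\[
|b_3|\le A/200,\qquad |b_1-A|,\ |b_2-A|\le A/100,\qquad |b_1-b_2|/\sqrt2\le\sqrt M/200.
\]
Stationarity in $b_1$ gives $q_db_1\le\ip{v_l}{\xi-\Delta}\le A/100$, so $q_d\le1$.

Put $\Lambda=\lambda'+q_0\|b\|_1$. For an idle column, optimality in $b_j$ gives $|\ip{Z_j}{\xi}|\le\Lambda+2|b_j|$. If $\Lambda\le h/2$, it follows that $\|\Delta\|^2\ge p^{4/5}h^2/16$. But the last condition in Assumption~\ref{ass:range} gives $B/\sigma\le n^{1/4}s^{-7/4}\sqrt{\log p}$, and hence $D^2\le Ch^2n^{3/4}$. For large $n$ we conclude that $\Lambda>h/2$.

Now put $x=(b_1+b_2)/\sqrt2$, and replace $(b_1,b_2,b_3)$ by $(b_3/\sqrt2,\,b_3/\sqrt2,\,x)$. The fit moves within the block by at most
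\[
\sqrt2\,\theta|x-b_3|+|b_1-b_2|/\sqrt2\le3\sqrt M.
\]
The residual in the block has norm at most $\sqrt M/100$, so the loss increases by at most $5M=hA/8$.

The $q_1$ term of this block equals $\sqrt2q_1x|b_3|$ both before and after the replacement, and the $q_d$ term does not increase. Write $\ell=b_1+b_2+|b_3|$. The other terms of the penalty decrease by
\begin{align*}
&\bigl(\lambda'+q_0(\|b\|_1-\ell)\bigr)(\sqrt2-1)(x-|b_3|)+q_0\bigl(b_1b_2-b_3^2/2\bigr)\\
&\qquad\ge\bigl(\lambda'+q_0(\|b\|_1-\ell)\bigr)\frac A3+q_0\ell\,\frac A3
=\frac{\Lambda A}3>\frac{hA}6 .
\end{align*}
The objective has strictly decreased, which is a contradiction. Hence $\|\Delta\|>D$.
\end{proof}

\section{Proof of Theorem \ref{th:upper}}\label{app:upper}

\begin{proof}
In this appendix, put $Z=X/\sqrt n$, $\xi=\epsilon/\sqrt n$ and $\bar\tau=4\tau$. The projection of $\epsilon$ on a fixed subspace of dimension at most $2s$ has norm at most $\sigma(\sqrt{2s}+\sqrt{6s\log p})$, except with probability $p^{-3s}$. By a union bound, with probability at least $1-p^{-s}$,
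\begin{equation}\label{eq:noise}
|\ip{\xi}{Zv}|\le\bar\tau\|Zv\|\qquad\text{for all $2s$-sparse }v.
\end{equation}
We work on this event. Fix $\beta^*\in\Theta_\eta$, and let $e=Z\beta^*/\|Z\beta^*\|$, or $e=Z_1$ if $\beta^*=0$. Define
\[
\zeta=\lambda\eta+\bar\tau^2/\lambda,\qquad \gamma=\lambda-\zeta-\ip{\xi}{e},\qquad w=\xi+\gamma e.
\]
Since $\lambda\ge8\bar\tau$ and $\eta\le1/4$, we have $\lambda/2\le\gamma\le2\lambda$.

Let $a$ be a unit vector supported in a member of $\mathcal G_\eta$, and put $d=\|Za-e\|$. Then $2\ip{e}{Za}=1+\|Za\|^2-d^2\le2+\eta-d^2$. Applying \eqref{eq:noise} to $Za-e$ gives
\[
\ip{w}{Za}\le\ip{\xi}{e}+\bar\tau d+\gamma\Bigl(1+\frac\eta2-\frac{d^2}2\Bigr)
\le\lambda-\zeta+\frac{\gamma\eta}2+\frac{\bar\tau^2}{2\gamma}\le\lambda.
\]
By \eqref{eq:omega}, it follows that $\lambda\Omega_\eta(\beta)\ge\ip{w}{Z\beta}$ for every $\beta$. This inequality is nearly tight at $\beta^*$:
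\[
\lambda\Omega_\eta(\beta^*)-\ip{w}{Z\beta^*}
\le\lambda\|\beta^*\|-(\lambda-\zeta)(1-\eta)\|\beta^*\|\le B(\lambda\eta+\zeta).
\]
A local minimizer $\hat\beta$ is global by convexity. With $\Delta=Z(\hat\beta-\beta^*)$, comparison with $\beta^*$ gives
\[
\tfrac12\|\Delta\|^2\le\ip{\xi}{\Delta}+\lambda\Omega_\eta(\beta^*)-\lambda\Omega_\eta(\hat\beta)
\le\ip{\xi-w}{\Delta}+B(\lambda\eta+\zeta).
\]
Since $\|\xi-w\|\le2\lambda$, we obtain
\[
\|\Delta\|^2\le16\lambda^2+8B\lambda\eta+4B\bar\tau^2/\lambda.
\]
Write $\lambda=32\tau/\phi$, so that $\phi^3\ge\tau/B$, $\phi^2\ge\eta$ and $B\tau\phi=\Gamma_\eta$. Each of the three terms is at most $CB\tau\phi$.
\end{proof}

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

We use the rescaling of Appendix~\ref{app:iilasso}, with new values of the other parameters. When $Z$ has full column rank, $F_y$ is lower semicontinuous and coercive, so
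\[
V(y)=\min_bF_y(b)
\]
is attained. We study $\rho$ through $V$, because $V(y)-\|y\|^2/2$ is concave however irregular $\rho$ is. The events below are projections of Borel sets or complements of such projections, hence Lebesgue measurable. Minimizers are selected measurably.

\subsection{Two lemmas}

The first lemma uses sign changes to turn inequalities for $V$ into a local minimizer.

\begin{Lemma}\label{lem:trap}
Let $Z$ have full column rank, let the columns indexed by $J$ be orthonormal, and let $\rho$ be absolute. Let $h>0$ and $\kappa\in[0,2h]^J$. Suppose that $\bar y$ and $b^\circ$ satisfy $\|b^\circ_J\|_1\le h/8$ and
\begin{equation}\label{eq:vertex}
V\Bigl(\bar y-h\sum_{j\in T}Z_j\Bigr)\ge F_{\bar y}(b^\circ)+\frac12\sum_{j\in T}(h^2+\kappa_jh)-\frac{h^2}8
\qquad\text{for all }T\subset J.
\end{equation}
Then $F'(b)=F_{\bar y}(b)-\ip{\kappa}{b_J}$ has a local minimizer with $b_j<h/2$ for all $j\in J$.
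\end{Lemma}

\begin{proof}
The function $x\mapsto V(\bar y-Z_Jx)-\frac12\|x\|^2$ is a minimum of affine functions, so it is concave. Inequality \eqref{eq:vertex} bounds it below by an affine function at the vertices of $[0,h]^J$. The same bound therefore holds on the whole cube:
\[
V(\bar y-Z_Jx)\ge F_{\bar y}(b^\circ)+\tfrac12\|x\|^2+\tfrac12\ip{\kappa}{x}-h^2/8.
\]
Let $\mathcal C=\{b:\ b_j\le h/2\text{ for all }j\in J\}$. For $b\in\mathcal C$, put $x_j=2\max\{b_j,0\}$, and let $b^-$ be obtained by negating the positive entries of $b_J$. Since $\rho$ is absolute,
\[
F_{\bar y}(b)=F_{\bar y-Z_Jx}(b^-)\ge V(\bar y-Z_Jx).
\]
As $x/2\ge b_J$ entrywise, we get $F'(b)\ge F_{\bar y}(b^\circ)+\frac12\|x\|^2-h^2/8$.

On the boundary of $\mathcal C$, some $x_j$ equals $h$, so $F'(b)\ge F_{\bar y}(b^\circ)+3h^2/8$. On the other hand, $b^\circ\in\mathcal C$ and $F'(b^\circ)\le F_{\bar y}(b^\circ)+h^2/4$. Hence the minimum of $F'$ over $\mathcal C$, which exists by coercivity, is attained in the interior.
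\end{proof}

The second lemma says that shifting the noise in a few randomly chosen directions has little effect. Its first part is the usual second moment calculation from sparse signal detection.

\begin{Lemma}\label{lem:shift}
Let $(u_{li})_{l\in[k],i\in[m]}$ be orthonormal. Let $(i_1,\dots,i_k)$ be uniform on $[m]^k$ and independent of $\xi\sim N(0,I)$. Write $Ux=\sum_lx_lu_{li_l}$, and let $H>0$.
\begin{enumerate}
\item[(i)] If $ke^{H^2}/m\le\log2$, then $P(\xi-Ux\in\mathcal A)\le\sqrt{2P(\xi\in\mathcal A)}$ for every fixed measurable set $\mathcal A$ and every fixed $x\in[0,H]^k$.
\item[(ii)] If $\Phi$ is concave and $D$-Lipschitz, then
\[
\EE\Bigl[\Phi(\xi)-\min_{x\in[0,H]^k}\Phi(\xi-Ux)\Bigr]\le kHe^{H^2/2}D/\sqrt m.
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
The density of $\xi-tu_{li}$ with respect to the law of $\xi$ is $W_{li}(t)=\exp(-t\ip{\xi}{u_{li}}-t^2/2)$, and $\EE W_{li}(t)^2=e^{t^2}$.

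(i) The density of $\xi-Ux$ is $\prod_lm^{-1}\sum_iW_{li}(x_l)$. Its second moment is $\prod_l\bigl(1+(e^{x_l^2}-1)/m\bigr)\le2$. Apply the Cauchy--Schwarz inequality.

(ii) Put $\Phi_0=\Phi$ and $\Phi_l(\xi)=\min\{\Phi_{l-1}(\xi),\Phi_{l-1}(\xi-Hu_{li_l})\}$. By concavity of $\Phi$, $\Phi_k(\xi)$ is the minimum in the statement. Each $\Phi_{l-1}$ is $D$-Lipschitz and depends only on $i_1,\dots,i_{l-1}$. Conditionally on these indices,
\begin{align*}
\EE[\Phi_{l-1}(\xi)-\Phi_l(\xi)]
&\le\int_0^H\frac1m\sum_i\EE\bigl[\,|\ip{\nabla\Phi_{l-1}(\xi)}{u_{li}}|\,W_{li}(t)\bigr]\,dt\\
&\le\int_0^H\Bigl(\frac1m\EE\|\nabla\Phi_{l-1}(\xi)\|^2\Bigr)^{1/2}e^{t^2/2}\,dt
\le He^{H^2/2}D/\sqrt m.
\end{align*}
Sum over $l$.
\end{proof}

\subsection{The design and the signals}

Set
\[
k=\max\{1,\lfloor s/3\rfloor\},\quad m=\Bigl\lfloor\frac{p/k-3}2\Bigr\rfloor,\quad
h=\frac{\sqrt{\log p}}{20},\quad A=\frac{\sqrt nB}{3\sigma\sqrt k},\quad \phi_0=(h/A)^{1/3}.
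\]
Then $s/5\le k\le s/2$, $m\asymp n/s$, $\phi_0\asymp(\tau/B)^{1/3}$ and $\phi_0\le1/4$. If $\sqrt\eta/2\le\phi_0$, then $\Gamma_\eta\le C\Gamma_0$ and part (b) follows from part (a). In part (b) we may therefore assume $\sqrt\eta/2>\phi_0$. We prove the two parts together, with the following parameters:
\[
\begin{array}{c|cccc}
 & \phi & \psi & N & \mathcal S\\ \hline
\text{(a)} & \max\{\phi_0,\eta/2\} & \sqrt{h/(A\phi)} & 1 & \{0\}\\
\text{(b)} & \sqrt\eta/2 & \phi & \lfloor3A\phi/h\rfloor & \{+,-\}
\end{array}
\]
Let
\[
M=hA\phi,\qquad \theta=\sqrt M/A,\qquad \theta'=\theta/10,\qquad
\bar\psi=\sqrt{1-\psi^2},\qquad D^2=c_0kM,
\]
where $c_0\le1/3000$ is a small universal constant, chosen before $C_0$. In both cases,
\[
0<\psi\le\phi\le1/4,\qquad \theta\le\phi^2,\qquad A\phi\ge16h.
\]
Moreover $\sigma^2kM/n\asymp B\tau\phi$, which is the rate to be proved. The last condition of Assumption~\ref{ass:range} gives
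\begin{equation}\label{eq:range}
kM\le Ch^2\sqrt m.
\end{equation}

\paragraph{Columns.}
For each $l\in[k]$, take basis vectors $e_l,g_l,g_l'$ and $u_{li},f_{li}$ for $i\in[m]$. Block $l$ has the $2m+3$ columns
\[
e_l,\qquad a_{li}=\psi e_l+\bar\psi u_{li},\qquad
w_{li}=\frac{e_l+\theta f_{li}-\phi a_{li}}{\nu},\qquad
q_l^\pm=\pm\omega g_l-\phi^2e_l-\theta'g_l',
\]
where $\nu,\omega>0$ normalize the columns. We have $\nu^2=1+\theta^2+\phi^2-2\phi\psi\in[15/16,9/8]$. The unused basis vectors are the remaining columns. Thus $Z$ has full column rank. The columns $q_l^\pm$ are needed only in part (b).

The vector
\[
d_{li}=u_{li}/\bar\psi+(\phi/\theta)f_{li}
\]
has inner product one with $a_{li}$ and is orthogonal to all other columns. Hence $\ip{d_{li}}{Zb}$ is the coefficient of $a_{li}$ in $b$. The vectors $d_{li}$ are mutually orthogonal, and
\begin{equation}\label{eq:dual}
1\le\|d_{li}\|^2=\bar\psi^{-2}+A\phi/h\le2M/h^2.
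\end{equation}

\paragraph{Signals.}
Let $\mathcal Z=\{0,\dots,N\}^k\times\mathcal S^k$ and $q_l^0=0$. For $z=(j,\varsigma)\in\mathcal Z$, $L\subset[k]$ and $\mathbf i=(i_1,\dots,i_k)\in[m]^k$, define
\[
t_l=A+\psi hj_l\in[A,2A],\qquad
\mu_z=\sum_l\bigl(t_le_l+Aq_l^{\varsigma_l}\bigr),\qquad
\mu_{z,L,\mathbf i}=\mu_z+\sum_{l\in L}t_l\theta f_{li_l}.
\]
The coefficients of $\mu_{z,L,\mathbf i}$ are obtained from those of $\mu_z$ by replacing $t_le_l$ with $t_l(\phi a_{li_l}+\nu w_{li_l})$ for $l\in L$.

Each of these signals corresponds to a member of $\Theta_\eta$. Its support has size at most $2k\le s$ in (a) and $3k\le s$ in (b). Its squared coefficient norm is at most $6kA^2\le nB^2/\sigma^2$. Different blocks are orthogonal, so it remains to check the Gram matrix within a block, where $\ip{a_{li}}{w_{li}}=(\psi-\phi)/\nu$. In (a), this is zero if $\phi=\phi_0$, and otherwise has absolute value at most $\phi/\nu\le\eta$. In (b) it is zero. The active columns of the block are then an orthonormal family together with one column $q_l^\pm$, whose projection on their span has norm at most $\phi^2\le\eta$. The norm of this projection equals the operator norm distance of the Gram matrix from the identity.

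\subsection{Construction of a bad local minimizer}

Call a pair $(\mu,\xi)$ \emph{accurate} if every local minimizer $b$ of $F_{\mu+\xi}$ satisfies $\|Zb-\mu\|\le D$. Put
\[
\delta=\bigl(10\cdot3^k|\mathcal Z|\bigr)^{-2}.
\]
In (a), $\delta=36^{-k}/100\ge6^{-s}/100$. In (b), \eqref{eq:range} gives $N\le C\sqrt p$, so $\delta\ge(Cp)^{-k}\ge p^{-s/2}$. It therefore suffices to derive a contradiction from the following hypothesis:
\begin{equation}\label{eq:hyp}
P\bigl((\mu_{z,L,\mathbf i},\xi)\text{ is not accurate}\bigr)<\delta
\qquad\text{for every fixed }z,L,\mathbf i.
\end{equation}

\paragraph{Step 1: a reference signal.}
We minimize jointly over the coefficients and the signals $\mu_z$, with a reward for large amplitudes. Writing $\Delta=Zb-\mu_z$, let
\[
G(z,b,\xi)=\tfrac12\|\Delta\|^2-\ip{\xi}{\Delta}+\rho(b)-\frac{h^2}8\|j\|_1,\qquad
\Phi(\xi)=\min_{z\in\mathcal Z,\ b:\ \|\Delta\|\le D}G(z,b,\xi).
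\]
The function $\Phi$ is finite, concave and $D$-Lipschitz. If $(\mu_z,\xi')$ is accurate, a global minimizer of $F_{\mu_z+\xi'}$ is feasible in the definition of $\Phi(\xi')$. In that case
\begin{equation}\label{eq:VPhi}
\min_bG(z,b,\xi')=V(\mu_z+\xi')-\tfrac12\|\xi'\|^2-\frac{h^2}8\|j\|_1\ge\Phi(\xi').
\end{equation}
Let $(\hat z,\hat b)$ attain $\Phi(\xi)$, and write $\hat z=(\hat\jmath,\hat\varsigma)$ and $\hat\Delta=Z\hat b-\mu_{\hat z}$. These depend only on $\xi$.

\paragraph{Step 2: random indices.}
Draw $\mathbf i$ uniformly and independently of $\xi$. Abbreviate $u_l=u_{li_l}$, and similarly $a_l,d_l,f_l$. For $z=(j,\varsigma)$ and $T\subset L\subset\{l:j_l\ge1\}$, let $z-T$ be obtained by decreasing $j_l$ by one for each $l\in T$. Define
\[
\kappa_l=ht_l/A\in[h,2h],\qquad
x_l^{z,L,T}=\frac{\kappa_l}{\bar\psi}\,1\{l\in L\}+\bar\psi h\,1\{l\in T\}\in[0,4h].
\]
We claim that the following events hold together with positive probability.
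\begin{enumerate}
\item[(E1)] All pairs $(\mu_{z,L,\mathbf i},\xi)$ with $z\in\mathcal Z$ and $L\subset[k]$ are accurate. So are all pairs $(\mu_{z-T},\,\xi-Ux^{z,L,T})$.
\item[(E2)] $\Phi(\xi-Ux)\ge\Phi(\xi)-h^2/16$ for all $x\in[0,4h]^k$.
\item[(E3)] $\sum_l|\ip{u_l}{\hat\Delta}|\le h/64$ and $\sum_l|\ip{d_l}{\hat\Delta}|\le h/8$.
\item[(E4)] The projection of $\xi$ on $\mathcal E={\rm span}\{e_l,g_l,g_l':l\in[k]\}$ has norm at most $D$, and $\ip{\xi}{u_l}\le h/8$ for at least $3k/4$ indices $l$.
\end{enumerate}
We use Lemma~\ref{lem:shift} with $H=4h$, so that $e^{H^2}=p^{1/25}$ and $ke^{H^2}/m=o(1)$. By \eqref{eq:hyp} and part (i), (E1) fails with probability at most
\[
2^k|\mathcal Z|\delta+3^k|\mathcal Z|\sqrt{2\delta}<1/5.
\]
By part (ii), Markov's inequality and \eqref{eq:range}, (E2) fails with probability at most
\[
\frac{64\,k\,p^{1/50}D}{h\sqrt m}\le Ck\,p^{1/50}m^{-1/4}\le Cn^{5/24+1/50-1/4}=o(1).
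\]
For (E3), condition on $\xi$ and average over $\mathbf i$. By orthogonality, \eqref{eq:dual} and \eqref{eq:range}, both sums have expectation at most
\[
\frac{\sqrt{2M}}h\,D\sqrt{\frac km}=\frac{\sqrt{2c_0}\,kM}{h\sqrt m}\le C\sqrt{c_0}\,h.
\]
So (E3) fails with probability at most $1/5$ if $c_0$ is small enough. Finally, (E4) fails with probability at most $3k/D^2+4P(N(0,1)>h/8)=o(1)$. This proves the claim. Fix $\xi$ and $\mathbf i$ satisfying (E1)--(E4).

\paragraph{Step 3: at most $k/4$ entries of $\hat\jmath$ are zero.}
By (E1) with $L=\emptyset$ and \eqref{eq:VPhi}, the pair $(\hat z,\hat b)$ minimizes $G(\cdot,\cdot,\xi)$ even without the constraint $\|\Delta\|\le D$.

In case (a), let $S=\{l:\hat\jmath_l=0\}$. Raise $j_l$ to one for $l\in S$ and keep $\hat b$. This adds to $\hat\Delta$ a vector in $\mathcal E$ of norm $\psi h\sqrt{|S|}$. By minimality and (E4),
\[
\frac{h^2}8|S|\le\frac{\psi^2h^2}2|S|+2D\psi h\sqrt{|S|}
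\le\frac{h^2}{32}|S|+2h^2\sqrt{c_0k|S|},
\]
where we used $\psi^2D^2=c_0kh^2$. Hence $|S|\le456c_0k\le k/4$.

In case (b), we raise the amplitudes by changing signs. Let
\[
S=\{l:\ \hat\jmath_l=0,\ |\ip{g_l'}{\hat\Delta}|\le A\theta'/2\}.
\]
Since $A\theta'/2=\sqrt M/20$, at most $400c_0k$ indices with $\hat\jmath_l=0$ lie outside $S$. For $l\in S$, the coefficients of $q_l^+$ and $q_l^-$ in $\hat b$ have sum
\[
\zeta_l=A-\ip{g_l'}{\hat\Delta}/\theta'\in[A/2,\,3A/2].
\]
Negate both coefficients. This preserves the penalty, negates the $g_l$ and $g_l'$ coordinates of the fit, and adds $2\zeta_l\phi^2$ to its $e_l$ coordinate. At the same time, reverse $\hat\varsigma_l$ and replace $\hat\jmath_l=0$ by
\[
j_l=\lfloor2\zeta_l\phi/h\rfloor\in[A\phi/(2h),\,N].
\]
Doing this for all $l\in S$ increases the reward $h^2\|j\|_1/8$ by at least $|S|M/16$. The new error vector is $Q\hat\Delta+v$, where $Q$ negates the coordinates $g_l,g_l'$ for $l\in S$, and
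\[
v=\sum_{l\in S}\bigl[(2\zeta_l\phi^2-\phi hj_l)e_l+2A\theta'g_l'\bigr],\qquad
\|v\|^2\le|S|\Bigl(\phi^2h^2+\frac M{25}\Bigr)\le\frac{|S|M}{20}.
\]
Here we used $\phi^2h^2=M\theta^2\le M/256$. The change of the error vector lies in $\mathcal E$ and has norm at most $\|v\|+2D$. By (E4), the quantity $\frac12\|\Delta\|^2-\ip{\xi}{\Delta}$ therefore increases by at most
\[
\tfrac12\|v\|^2+2D\|v\|+2D^2\le\|v\|^2+4D^2.
\]
Minimality gives $|S|M/16\le|S|M/20+4c_0kM$, so $|S|\le320c_0k$. In total, at most $720c_0k\le k/4$ entries of $\hat\jmath$ are zero.

\paragraph{Step 4: the hypotheses of Lemma \ref{lem:trap}.}
Let
\[
L=\{l:\ \hat\jmath_l\ge1,\ \ip{\xi}{u_l}\le h/8\}.
\]
Step 3 and (E4) give $|L|\ge k/2$. From now on $t_l$ and $\kappa_l$ refer to $\hat z$. For $T\subset L$, put $\xi^T=\xi-Ux^{\hat z,L,T}$, and let $\bar y=\mu_{\hat z}+\xi^\emptyset$. Since $ha_l=\psi he_l+\bar\psi hu_l$,
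\[
\bar y-h\sum_{l\in T}a_l=\mu_{\hat z-T}+\xi^T.
\]
By (E1), \eqref{eq:VPhi} and (E2),
\[
V\Bigl(\bar y-h\sum_{l\in T}a_l\Bigr)\ge
\tfrac12\|\xi^T\|^2+\Phi(\xi)+\frac{h^2}8\bigl(\|\hat\jmath\|_1-|T|\bigr)-\frac{h^2}{16}.
\]
By the definition of $(\hat z,\hat b)$,
\[
F_{\bar y}(\hat b)=\tfrac12\|\xi^\emptyset\|^2+\Phi(\xi)+\frac{h^2}8\|\hat\jmath\|_1+\ip{\xi-\xi^\emptyset}{\hat\Delta},
\]
and the last term is at most $4h\cdot h/64=h^2/16$ by (E3). Moreover, $\bar\psi^2\ge15/16$ and the definition of $L$ give
\[
\tfrac12\|\xi^T\|^2-\tfrac12\|\xi^\emptyset\|^2
=\sum_{l\in T}\Bigl(\frac{\bar\psi^2h^2}2+\kappa_lh-\bar\psi h\ip{\xi}{u_l}\Bigr)
\ge\sum_{l\in T}\Bigl(\kappa_lh+\frac{h^2}8\Bigr).
\]
Combining the last three displays, we obtain
\[
V\Bigl(\bar y-h\sum_{l\in T}a_l\Bigr)\ge F_{\bar y}(\hat b)+\sum_{l\in T}\kappa_lh-\frac{h^2}8.
\]
Since $\kappa_l\ge h$, this implies \eqref{eq:vertex} for $b^\circ=\hat b$ and the orthonormal columns $(a_l)_{l\in L}$. The coefficient of $a_l$ in $\hat b$ is $\ip{d_l}{\hat\Delta}$, because $\ip{d_l}{\mu_{\hat z}}=0$. Hence (E3) gives the remaining hypothesis of the lemma.

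\paragraph{Step 5: conclusion.}
Since $\kappa_l\phi/\theta=t_l\theta$, we have
\[
y':=\bar y+\sum_{l\in L}\kappa_ld_l=\mu_{\hat z}+\xi+\sum_{l\in L}t_l\theta f_l=\mu_{\hat z,L,\mathbf i}+\xi.
\]
Up to an additive constant, $F_{y'}(b)$ equals $F_{\bar y}(b)-\sum_{l\in L}\kappa_l\ip{d_l}{Zb}$, which is the function $F'$ of Lemma~\ref{lem:trap}. Thus $F_{y'}$ has a local minimizer $\tilde b$ with $\ip{d_l}{Z\tilde b}<h/2$ for all $l\in L$. For the true mean, $\ip{d_l}{\mu_{\hat z,L,\mathbf i}}=t_l\phi\ge A\phi\ge16h$. By \eqref{eq:dual} and the orthogonality of the $d_l$,
\[
\|Z\tilde b-\mu_{\hat z,L,\mathbf i}\|^2\ge|L|\,\frac{(A\phi/2)^2}{2M/h^2}=\frac{|L|M}8\ge\frac{kM}{16}>D^2.
\]
This contradicts (E1). Hence \eqref{eq:hyp} is false, and Theorem~\ref{th:lower} follows. \qed

\section{Proof of Corollary \ref{cor:convex}}\label{app:convex}

\begin{proof}
We use the concentration argument of \cite{BT}. For convex $\rho$, the objective has a unique minimizer $\hat b(y)$. Monotonicity of the subdifferential gives
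\[
\|Z\hat b(y)-Z\hat b(y')\|^2\le\ip{y-y'}{Z\hat b(y)-Z\hat b(y')}.
\]
Hence $Y=\|Z\hat b(Zb^*+\xi)-Zb^*\|$ is a $1$-Lipschitz function of $\xi$. By Gaussian concentration, each of the events $Y\ge\EE Y+t$ and $Y\le\EE Y-t$ has probability at most $e^{-t^2/2}$.

In either part of Theorem~\ref{th:lower}, the proof gives a signal with $P(Y>D)\ge p^{-s/2}$. Thus $\EE Y\ge D-\sqrt{s\log p}$, and with probability at least $1-p^{-s}$,
\[
Y\ge D-(1+\sqrt2)\sqrt{s\log p}.
\]
Finally, $D^2\ge c(B/\tau)^{2/3}s\log p\ge25s\log p$ when $C_0$ is large enough. On this event we therefore have $Y\ge D/2$.
\end{proof}

\end{document}
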